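\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{A short proof of valid inference after covariate selection\\ in ultra-sparse canonical GLMs under simple randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Lancker, D\'iaz and Vansteelandt showed that the standardization estimator of a treatment effect remains asymptotically normal, with a consistent plug-in variance estimator, when the covariates of possibly misspecified canonical generalized linear models are selected from the trial data. The result requires simple randomization, ultra-sparsity with a Lasso-type rate for the fitted coefficients, and regularity of the model's slopes and of second moments.

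We give a short proof under such conditions. The main step compares the worst-case coefficient vectors for two treatment assignments that differ in one participant. Because the link is increasing, this comparison reduces the nonlinear model to a linear one. The proof needs no Taylor expansion, moderate deviation theory, symmetrization, contraction theorem or entropy bound, and no $\ell_2$ rate for the coefficients.
\end{abstract}

\section{Introduction}

Adjusting for prognostic baseline covariates can make a randomized trial more precise, even if the working model for the outcome is wrong \citep{tsiatis}. Good covariates are hard to name in advance, so it is natural to pre-specify a selection algorithm instead. The main theorem of \citet[Theorem~3.1]{vdv} justifies this for canonical generalized linear models (GLMs). Under ultra-sparsity and suitable rate and regularity conditions, one may select, refit and compute standard errors as if no selection had taken place, without splitting the sample.

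The difficulty lies in one sum for each treatment arm,
\begin{equation}\label{eq:R}
R=\frac1{\sqrt n}\sum_{i=1}^n(Z_i-\pi)\left\{m(X_i^\top\tilde\gamma)-m(X_i^\top\gamma^*)\right\}.
\end{equation}
Here $Z_i\sim\mathrm{Bernoulli}(\pi)$ is the assignment, $m$ the inverse link, $\tilde\gamma$ the fitted coefficient vector and $\gamma^*$ its limit. One must show that $R$ vanishes, although $\tilde\gamma$ is high-dimensional and depends on all the $Z_i$. For linear $m$, the vector $\tilde\gamma-\gamma^*$ factors out and H\"older's inequality applies. For nonlinear $m$, existing arguments either expand $m$ and control a quadratic remainder, or use empirical process theory.

\paragraph{Our Contributions.}
\begin{enumerate}
\item We reduce the nonlinear case to the linear one by adding two inequalities (Lemma~\ref{lem:flip}). This requires independent assignments and a strictly increasing, locally Lipschitz $m$. It leaves no remainder term.
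\item We deduce the whole theorem, including consistency of the variance estimator. Beyond elementary probability, we use only Hoeffding's lemma and Lindeberg's central limit theorem.
\item We keep the original positivity, ultra-sparsity and $\ell_1$-rate assumptions. We drop the $\ell_2$ rate and the assumptions on convergence and uniform integrability of the predictions. The derivative bounds needed by the original proof are replaced by one weaker bound on slopes, and the moment conditions implicit in its normal limit are written out.
\end{enumerate}

\paragraph{Organization of the Paper.}
Section~\ref{sec:background} discusses earlier arguments and fixes notation. Section~\ref{sec:da} states the theorem and the lemma behind it, and Section~\ref{sec:discussion} comments on their scope. Appendix~\ref{app:assumptions} lists the assumptions. The complete proof occupies Appendices~\ref{app:lemma} and~\ref{app:theorem}. Appendix~\ref{app:compare}, on which the proof does not depend, compares our assumptions with the original ones.

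\section{Background}\label{sec:background}

\subsection{Relation to Prior Literature}

For linear models, adjustment with the Lasso was analyzed by \citet{bloniarz} and \citet{wager}. The last part of our lemma, which combines H\"older's inequality with a bound on the largest covariate imbalance, is the familiar argument from that setting.

For nonlinear models, \citet[Appendix~A.3]{vdv} expand \eqref{eq:R} around $\gamma^*$. They bound the linear term through moderate deviations for self-normalized sums \citep{delapena,belloni}, and the remainder by a multiple of $\sqrt n\|\tilde\gamma-\gamma^*\|_2^2$. The latter step calls for some control of the eigenvalues of the design. An entrywise bound on the Hessian yields only $\sqrt n\|\tilde\gamma-\gamma^*\|_1^2$, which need not vanish under ultra-sparsity. Our argument avoids this term.

\citet{guo} and \citet{bannick} treat sums like \eqref{eq:R} under entropy conditions, while \citet{wang} take their negligibility as a high-level assumption. See \citet{liu} and \citet{alene} for recent work on variable selection in trials.

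The closest technique comes from the analysis of the Lasso in GLMs by \citet{vandegeer}. It first symmetrizes and then applies the contraction theorem of \citet[Theorem~4.12]{ledoux}, whose proof replaces the coordinates one after another. That route gives Lemma~\ref{lem:flip} up to a constant, so we do not claim the inequality as new. A contraction principle for non-symmetric variables, based on the convex order, is given by \citet{khribch}.

Our simplification is a direct proof for increasing links, which needs neither auxiliary random variables nor induction. It joins two known ideas. One is the exchange argument of monotone comparative statics \citep[see][]{topkis}. The other is the formula for a covariance with a Bernoulli variable, used by \citet{efron} to measure the optimism of a fitted model.

\subsection{Notation and Estimand}

For each $n$, we observe independent copies $(X_i,Z_i,Y_i)$, $i=1,\dots,n$, of a vector $(X,Z,Y)$ whose law may depend on $n$. The vector $X\in\mathbb R^p$ lists all candidate terms, including the constant $1$ and any interactions or transformations. Its dimension $p$ may exceed $n$. The treatment indicator is $Z\in\{0,1\}$ and the outcome is $Y$. We write $\pi=P(Z=1)$ and $\hat\pi=n^{-1}\sum_iZ_i$. The estimand is
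\[
\theta=E(Y\mid Z=1)-E(Y\mid Z=0).
\]
For numbers $v_1,\dots,v_n$, we write $\|v\|_n=(n^{-1}\sum_iv_i^2)^{1/2}$.

\section{Data-Adaptive Estimation via Canonical GLMs}\label{sec:da}

Let $m$ be an inverse canonical link, that is, the mean of an exponential family as a function of its natural parameter. It is smooth on an open interval, and it is \emph{strictly increasing} because its derivative is proportional to a variance. The estimator is computed as follows, with Steps 1a--2 carried out for each arm $z\in\{0,1\}$.
\begin{description}
\item[Step 1a: Model selection.] Choose a subset of the candidate terms by a data-dependent rule.
\item[Step 1b: Model fitting.] In arm $z$, fit the GLM by maximum likelihood, using an intercept, the chosen terms and any terms forced in beforehand. Pad the coefficients with zeros to obtain $\tilde\gamma_z\in\mathbb R^p$.
\item[Step 2: Prediction.] Put $\hat Y_{z,i}=m(X_i^\top\tilde\gamma_z)$ for all $i$.
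\item[Step 3: Averaging.] Put $\hat\theta_{DA}=n^{-1}\sum_i(\hat Y_{1,i}-\hat Y_{0,i})$.
\end{description}
It is understood that these quantities exist with probability tending to one, and we work on that event. The score equation for the intercept reads
\begin{equation}\label{eq:score}
\sum_{i:Z_i=z}(Y_i-\hat Y_{z,i})=0,\qquad z\in\{0,1\}.
\end{equation}

\subsection{Inference and Theoretical Properties}

Let $\gamma_z^*$ be the nonrandom, possibly misspecified limit of $\tilde\gamma_z$, which may depend on $n$. Put $Y^*_{z,i}=m(X_i^\top\gamma_z^*)$ and
\[
\psi_i=\left\{\frac{Z_i}{\pi}(Y_i-Y^*_{1,i})+Y^*_{1,i}\right\}
-\left\{\frac{1-Z_i}{1-\pi}(Y_i-Y^*_{0,i})+Y^*_{0,i}\right\}.
\]
When $Z$ is independent of $X$, the mean of $\psi_i$ is $\theta$. Denote its variance by $\sigma_n^2$. Define $\hat\psi_i$ by the same formula with $\hat\pi$ and $\hat Y_{z,i}$ in place of $\pi$ and $Y^*_{z,i}$. Let $\hat\sigma^2$ be the sample variance of the $\hat\psi_i$. We use the divisor $n$; the divisor $n-1$ makes no difference in the limit.

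\begin{theorem}[Asymptotic validity of $\hat\theta_{DA}$ and $\hat\sigma^2$; Van Lancker, D\'iaz and Vansteelandt]\label{thm:main}
Suppose that Assumptions~\ref{as:rand}--\ref{as:mom} of Appendix~\ref{app:assumptions} hold: simple randomization with positivity, ultra-sparsity with the $\ell_1$ rate, bounded slopes, and moment conditions. Then, whatever the selection rule and whether or not the working models are correct,
\[
\frac{\sqrt n(\hat\theta_{DA}-\theta)}{\sigma_n}\xrightarrow{d}N(0,1)
\qquad\text{and}\qquad
\frac{\hat\sigma^2}{\sigma_n^2}\xrightarrow{P}1.
\]
Moreover, $\sqrt n(\hat\theta_{DA}-\theta)=n^{-1/2}\sum_i(\psi_i-\theta)+o_P(1)$.
\end{theorem}

The proof, in Appendix~\ref{app:theorem}, holds the covariates fixed and bounds \eqref{eq:R} by its worst case near $\gamma^*$, using the following lemma.

\begin{lemma}[Worst-case effect of selection]\label{lem:flip}
Let $Z_1,\dots,Z_n$ be independent $\mathrm{Bernoulli}(\pi)$ variables, and fix $x_1,\dots,x_n,\gamma^*\in\mathbb R^p$. Let $T$ be a subset of $\{\gamma:\|\gamma-\gamma^*\|_1\le r\}$ that contains $\gamma^*$. Suppose that, for each $i$, the function $m$ is strictly increasing and $L_i$-Lipschitz on $\{x_i^\top\gamma:\gamma\in T\}$. Then, with $K=\max_{j\le p}(n^{-1}\sum_iL_i^2x_{ij}^2)^{1/2}$,
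\[
E\sup_{\gamma\in T}\left|\frac1{\sqrt n}\sum_{i=1}^n(Z_i-\pi)\left\{m(x_i^\top\gamma)-m(x_i^\top\gamma^*)\right\}\right|
\le rK\sqrt{2\log(2p)}.
\]
\end{lemma}

To see the idea, imagine an analyst who picks $\gamma\in T$ after seeing the assignments, so as to maximize the sum. Moving participant $i$ from control to treatment can only raise this analyst's prediction for $i$. The prediction then rises by at most $L_i$ times the rise in the linear predictor. The covariance with $Z_i$ is proportional to the expected rise, so on average the analyst gains no more than would be possible in a linear model. Appendix~\ref{app:lemma} gives the proof.

\section{Discussion}\label{sec:discussion}

The canonical link plays two roles in the proof. Its score equation removes the bias due to misspecification, and its monotonicity reduces the effect of selection to that in a linear model. Maximum likelihood enters only through \eqref{eq:score}. Under the same assumptions, the theorem therefore also covers the Lasso with an unpenalized intercept and no refitting. Sparsity enters only through the consequence \eqref{eq:l1} below, which may replace Assumption~\ref{as:sparse}.

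As in the original theorem, the rate for the coefficients is a hypothesis, to be checked for the selection rule at hand. Our argument uses independence of the assignments, so it does not address permuted blocks or minimization. We have also not revisited the separate results of \citet{vdv} on cross-fitting and on parametrically estimated propensity scores.

\appendix
\section{Theoretical derivations}

\subsection{Assumptions}\label{app:assumptions}

Conditions involving $z$ are imposed for both arms.

\begin{assumption}[Simple randomization and positivity]\label{as:rand}
$Z$ is independent of $X$, and $\rho\le\pi\le1-\rho$ for a constant $\rho>0$.
\end{assumption}

\begin{assumption}[Ultra-sparsity and $\ell_1$ rate]\label{as:sparse}
With $s_z$ the number of nonzero entries of $\gamma_z^*$,
\[
\frac{s_z\log(p\vee n)}{\sqrt n}\to0
\qquad\text{and}\qquad
\|\tilde\gamma_z-\gamma_z^*\|_1=O_P\left(s_z\sqrt{\log(p\vee n)/n}\right).
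\]
\end{assumption}

We use only the immediate consequence
\begin{equation}\label{eq:l1}
\|\tilde\gamma_z-\gamma_z^*\|_1\sqrt{\log(2p)}=o_P(1).
\end{equation}

\begin{assumption}[Bounded slopes]\label{as:slope}
There are $L_{z,1},\dots,L_{z,n}\ge0$, depending on the data only through the covariates, such that
\[
K_z=\max_{j\le p}\Big(\frac1n\sum_{i=1}^nL_{z,i}^2X_{ij}^2\Big)^{1/2}=O_P(1)
\]
and, with probability tending to one, $m$ is $L_{z,i}$-Lipschitz on the segment from $X_i^\top\gamma_z^*$ to $X_i^\top\tilde\gamma_z$ for every $i$.
\end{assumption}

For linear and logistic regression one may take $L_{z,i}=1$. It then suffices that the candidate terms have uniformly bounded mean squares in the sample. General links are discussed in Appendix~\ref{app:compare}.

\begin{assumption}[Moments]\label{as:mom}
$Y_i$ and $Y_{z,i}^*$ are square integrable, $E\{(Y_i-Y_{z,i}^*)^2\mid Z_i=z\}=o(n)$, and $\liminf\sigma_n>0$. The variables $U_i=(\psi_i-\theta)/\sigma_n$ satisfy Lindeberg's condition: $E\{U_i^2I(|U_i|>\varepsilon\sqrt n)\}\to0$ for every $\varepsilon>0$.
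\end{assumption}

If the law of $(Z_i,Y_i,Y^*_{0,i},Y^*_{1,i})$ does not change with $n$, this asks only for finite second moments and a nonzero variance.

We quote two classical results. Hoeffding's lemma gives $Ee^{t(Z-\pi)}\le e^{t^2/8}$ for all real $t$ \citep{hoeffding}. Lindeberg's theorem gives $n^{-1/2}\sum_iU_i\xrightarrow{d}N(0,1)$ whenever, for each $n$, the $U_i$ are independent and identically distributed with mean $0$ and variance $1$, and Lindeberg's condition holds \citep[Theorem~27.2]{billingsley}.

\subsection{Lemma \ref{lem:flip}: Switching one assignment}\label{app:lemma}

For an assignment vector $a\in\{0,1\}^n$, write
\[
S(a,\gamma)=\sum_i(a_i-\pi)\left\{m(x_i^\top\gamma)-m(x_i^\top\gamma^*)\right\}.
\]
This is continuous in $\gamma$ on $T$. By monotone convergence along a countable dense subset, we may assume that $T$ is finite and still contains $\gamma^*$. For each $a$, fix a maximizer $g(a)\in T$ of $S(a,\cdot)$.

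Let $a^1$ and $a^0$ agree except that $a_i^1=1$ and $a_i^0=0$, and put $g^1=g(a^1)$ and $g^0=g(a^0)$. Add the inequalities
\[
S(a^1,g^1)\ge S(a^1,g^0)\qquad\text{and}\qquad S(a^0,g^0)\ge S(a^0,g^1).
\]
The terms of all other participants cancel, leaving $m(x_i^\top g^1)\ge m(x_i^\top g^0)$. Since $m$ is strictly increasing, $x_i^\top g^1\ge x_i^\top g^0$. The Lipschitz bound therefore holds without absolute values:
\begin{equation}\label{eq:flip}
m(x_i^\top g^1)-m(x_i^\top g^0)\le L_ix_i^\top(g^1-g^0).
\end{equation}

Let $\mathbf Z=(Z_1,\dots,Z_n)$. For any function $f$, the conditional mean of $(Z_i-\pi)f(\mathbf Z)$ given $\mathbf Z\in\{a^0,a^1\}$ is $\pi(1-\pi)\{f(a^1)-f(a^0)\}$. Hence \eqref{eq:flip} gives
\[
E\left[(Z_i-\pi)\left\{m(x_i^\top g(\mathbf Z))-m(x_i^\top\gamma^*)\right\}\right]
\le E\left[(Z_i-\pi)L_ix_i^\top\{g(\mathbf Z)-\gamma^*\}\right].
\]
Sum over $i$ and put $W=\sum_i(Z_i-\pi)L_ix_i$. By H\"older's inequality,
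\[
E\max_{\gamma\in T}S(\mathbf Z,\gamma)\le E\left[W^\top\{g(\mathbf Z)-\gamma^*\}\right]\le rE\|W\|_\infty.
\]
Replacing $(Z_i,\pi)$ by $(1-Z_i,1-\pi)$ gives the same bound for $-S$. Both maxima are nonnegative because $\gamma^*\in T$, so $E\max_T|S|\le2rE\|W\|_\infty$.

Finally, Jensen's inequality and Hoeffding's lemma give, for $\lambda>0$,
\[
e^{\lambda E\|W\|_\infty}\le\sum_{j=1}^pE\left(e^{\lambda W_j}+e^{-\lambda W_j}\right)\le2p\,e^{\lambda^2nK^2/8}.
\]
Taking logarithms and optimizing over $\lambda$ yields $E\|W\|_\infty\le K\sqrt{n\log(2p)/2}$, which proves the lemma. \qed

\subsection{Theorem \ref{thm:main}: Asymptotic normality and variance estimation}\label{app:theorem}

Put $D_{z,i}=\hat Y_{z,i}-Y^*_{z,i}$ and $R_z=n^{-1/2}\sum_i(Z_i-\pi)D_{z,i}$.

\paragraph{Asymptotic normality.}
By \eqref{eq:score}, adding the average of $Z_i(Y_i-\hat Y_{1,i})/\pi-(1-Z_i)(Y_i-\hat Y_{0,i})/(1-\pi)$ does not change $\hat\theta_{DA}$. Substituting $\hat Y_{z,i}=Y^*_{z,i}+D_{z,i}$ then gives the identity
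\begin{equation}\label{eq:identity}
\sqrt n(\hat\theta_{DA}-\theta)=\frac1{\sqrt n}\sum_{i=1}^n(\psi_i-\theta)-\frac{R_1}{\pi}-\frac{R_0}{1-\pi}.
\end{equation}

Fix $z$. By \eqref{eq:l1}, there are nonrandom $r_n$ with $r_n\sqrt{\log(2p)}\to0$ and $P(\|\tilde\gamma_z-\gamma_z^*\|_1\le r_n)\to1$. Let $T$ consist of those $\gamma$ with $\|\gamma-\gamma_z^*\|_1\le r_n$ for which $m$ is defined and $L_{z,i}$-Lipschitz on the segment from $X_i^\top\gamma_z^*$ to $X_i^\top\gamma$, for every $i$. For each $i$ these segments share an endpoint, so $m$ is $L_{z,i}$-Lipschitz on their union. The set $T$ depends only on the covariates and contains $\gamma_z^*$. By Assumption~\ref{as:slope}, $P(\tilde\gamma_z\in T)\to1$.

Given the covariates, the $Z_i$ are independent $\mathrm{Bernoulli}(\pi)$ variables. Lemma~\ref{lem:flip} and Markov's inequality, applied conditionally, give for every $t>0$
\[
P(|R_z|>t)\le P(\tilde\gamma_z\notin T)+E\min\left\{1,\;t^{-1}r_nK_z\sqrt{2\log(2p)}\right\}\to0.
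\]
By positivity, the last two terms of \eqref{eq:identity} are thus $o_P(1)$. Since $\liminf\sigma_n>0$, Lindeberg's theorem yields the normal limit.

\paragraph{Variance estimation.}
When $\tilde\gamma_z\in T$, we have $|D_{z,i}|\le L_{z,i}|X_i^\top(\tilde\gamma_z-\gamma_z^*)|$. The triangle inequality over the $p$ columns gives $\|D_z\|_n\le K_zr_n=o_P(1)$. The treated arm contributes
\[
\left(1-\frac{Z_i}{\hat\pi}\right)D_{1,i}+\left(\frac1{\hat\pi}-\frac1\pi\right)Z_i(Y_i-Y^*_{1,i})
\]
to $\hat\psi_i-\psi_i$. Here $1/\hat\pi-1/\pi=O_P(n^{-1/2})$, and $\|Z(Y-Y_1^*)\|_n=o_P(\sqrt n)$ by Assumption~\ref{as:mom}. The control arm is symmetric, so $\|\hat\psi-\psi\|_n=o_P(1)$.

By \eqref{eq:score}, the $\hat\psi_i$ have average $\hat\theta_{DA}$. Therefore $\hat\sigma=\|\hat\psi-\hat\theta_{DA}\|_n$, and
\[
\left|\frac{\hat\sigma}{\sigma_n}-\|U\|_n\right|\le\frac{\|\hat\psi-\psi\|_n+|\hat\theta_{DA}-\theta|}{\sigma_n}=o_P(1).
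\]
It remains to show that $\|U\|_n^2\to1$ in probability. Its mean is $1$. Split each $U_i^2$ according to whether $|U_i|\le\varepsilon\sqrt n$. The average of the truncated parts has variance at most $\varepsilon^2$, and the average of the remaining nonnegative parts has mean tending to zero. Hence $\limsup E\big|\|U\|_n^2-1\big|\le\varepsilon$ for every $\varepsilon>0$. \qed

\subsection{Comparison with the original assumptions}\label{app:compare}

Assumptions~\ref{as:rand} and~\ref{as:sparse} are contained in the design and in Assumptions~1--3 of \citet{vdv}. That paper ends its proof with the expansion in terms of $\psi_i$ and leaves moment conditions implicit. Assumption~\ref{as:mom} supplies them, and involves only the limiting predictions. It remains to discuss Assumption~\ref{as:slope}. We fix an arm and drop the index $z$.

\paragraph{The original derivative bounds imply Assumption~\ref{as:slope}.}
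The original proof uses two bounds on the derivatives of $\gamma\mapsto m(X_i^\top\gamma)$. The first is boundedness of the quantity called $\max_j\tilde\Sigma_j$ there. As $|Z_i/\pi-1|\ge\rho$, it implies
\[
G=\max_{j\le p}\Big\{\frac1n\sum_im'(X_i^\top\gamma^*)^2X_{ij}^2\Big\}^{1/2}=O_P(1).
\]
The second is an entrywise bound on the Hessians, $\max_i|m''(X_i^\top\gamma)|\,\|X_i\|_\infty^2\le B$. It is written at $\gamma=\gamma^*$, but it serves to bound a Taylor remainder. We therefore read it as holding on the segment from $\gamma^*$ to $\tilde\gamma$, with probability tending to one. The example below shows that the bound at $\gamma^*$ alone would not suffice.

For $u$ between $X_i^\top\gamma^*$ and $X_i^\top\tilde\gamma$, the second bound gives
\[
m'(u)\le m'(X_i^\top\gamma^*)+\frac{B\|\tilde\gamma-\gamma^*\|_1}{\|X_i\|_\infty}.
\]
By \eqref{eq:l1}, Assumption~\ref{as:slope} holds with $L_i=m'(X_i^\top\gamma^*)+1/\|X_i\|_\infty$ and $K\le G+1$.

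For linear, logistic and Poisson regression with uniformly bounded covariates, the first bound is enough. In these models $|m''|\le m'$, so $m'(u)\le e^{|u-v|}m'(v)$, and one may take $L_i=2m'(X_i^\top\gamma^*)$.

\paragraph{Assumption~\ref{as:slope} cannot simply be omitted.}
Let $\pi=1/2$, and let $Y$ be uniform on $\{1,3\}$ and independent of $(X,Z)$, so that $\theta=0$. Let a baseline variable $C$ equal $0$ with probability $1-n^{-1/4}$ and otherwise be uniform on $\{1,\dots,n^3\}$. Use Poisson regression with candidate terms $1$, $n^2I(C>0)$ and $n^2I(C=c)$ for $1\le c\le n^3$. In the control arm, keep only the intercept. In the treated arm, keep the first two terms and the terms for those $c$ at which a treated participant has $Y=3$.

With probability tending to one, no positive value of $C$ occurs twice. The prediction $\hat Y_{1,i}$ is then $2+O_P(n^{-1/2})$ if $C_i=0$, is $3$ at the selected values of $C$, and is $1$ otherwise. Each participant with $C_i>0$ is treated and has $Y_i=3$ with probability $1/4$. Thus $\hat\theta_{DA}=-n^{-1/4}/2+O_P(n^{-1/2})$, and the conclusion of the theorem fails.

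Yet $\|\tilde\gamma-\gamma^*\|_1=O_P(n^{-1/2})$ in both arms for $\gamma^*=(\log2,0,\dots,0)^\top$. Assumptions~\ref{as:rand}, \ref{as:sparse} and~\ref{as:mom} hold, as do the original $\ell_2$ rate and mean-square convergence of the predictions. All of this remains true if the second coordinate of $\gamma^*$ in the treated arm is changed to $-1/n$. The limiting prediction on $\{C>0\}$ is then $2e^{-n}$, so both derivative bounds also hold at the point $\gamma^*$.

\end{document}
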